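# ON THE TRUNCATION OF SHRINKAGE R-ESTIMATORS OF MULTIVARIATE LOCATION

Claude

*Autonomous unpublished manuscript*

**Summary.** The James–Stein R-estimator divides by a signed rank statistic, and is usually set to zero when that statistic falls below a fixed level. We study its actual quadratic risk when the level tends to zero or is removed. We assume local alternatives, a smooth score function with positive derivative, and a positive, sufficiently regular, diagonally symmetric density. In dimension $p=3$, the untruncated estimator has bounded risk for the Wilcoxon scores and for no others. For the others, the critical level is $n^{-6}$, and the excess risk at that level is found explicitly. In higher dimensions the answer is arithmetical. For the scores $u+\alpha u^3$, the least dimension in which the untruncated risk converges to its normal theory value is three for $\alpha=0$, four for rational $\alpha>0$, and five for almost every $\alpha>0$. For Liouville $\alpha>0$ there is no such dimension.

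*AMS Subject Classification:* 62C15, 62G05, 62G20, 11J83.

*Key Words & Phrases:* Asymptotic risk, Diophantine approximation, James–Stein rule, local limit theorem, R-estimators, Walsh averages.

## 1. Introduction.

For $p\ge3$, the sample mean of a $p$-variate normal distribution is improved by a factor $1-c/L$, where $L$ is the statistic for testing that the mean is zero [Stein (1956), James and Stein (1961)]. Sen and Saleh (Mimeo Series No. 1437, called SS below; see also Sen and Saleh (1985)) carried this rule over to R-estimators, with a signed rank statistic $L_n$ in place of $L$. Since $L_n$ can vanish, they replaced the estimator by $0$ when $L_n<\varepsilon$, and let first $n\to\infty$ and then $\varepsilon\to0$. They left open how $\varepsilon$ should be related to $n$. Later work has mostly avoided the difficulty by using the risk of the limit distribution [Sen (1986), Saleh (2006)] or a trimmed loss [Hansen (2016)]. We ask whether the actual risk needs any truncation, and if so, how much.

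Let $e_1,e_2,\dots$ be independent $p$-vectors with a common density $f$ satisfying $f(-x)=f(x)$, where $p\geq 3$. For a fixed $\lambda\in E^p$, we observe

$$X_i=\theta_n+e_i,\quad 1\le i\le n,\qquad \theta_n=n^{-1/2}\lambda. \tag{1.1}$$

For a positive definite matrix $Q$, the risk of an estimator $\tilde\theta_n$ is

$$\rho_n=nE(\tilde\theta_n-\theta_n)'Q(\tilde\theta_n-\theta_n). \tag{1.2}$$

The atom of $L_n$ at zero turns out to be harmless. The difficulty comes from its small positive values. In the normal case the estimator tends to zero with $L$, so the squared correction is of order $L^{-1}$. An R-estimator is tied to the Walsh averages, whose spacing is of order $n^{-2}$, and it does not follow $L_n$ down to zero. The squared correction then becomes of order $n^{-3}L_n^{-2}$. Its expectation depends on how close to zero a signed sum of the scores can come.

Characteristic functions of univariate signed rank statistics were bounded by Albers, Bickel and van Zwet (1976) and Seoh (1983), and Prášková (1976) proved a local limit theorem for the Wilcoxon statistic. Here we need dependent coordinates, and we need the behaviour of the estimator given that $L_n$ is extremely small. We use Weyl differencing, the Fourier method for concentration [Esseen (1966), Halász (1977)], the smoothing argument of Stone (1965), and a Poisson limit of the type found by Silverman and Brown (1978).

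The estimators are defined in Section 2, and the small values of $L_n$ are studied in Section 3. The three main theorems are in Section 4. Section 5 gives an example and the limits of the results.

## 2. The estimators.

We make two assumptions throughout.

**(F)** The density $f$ is positive and continuous, and its bivariate marginal densities are bounded. The univariate marginals $F_j$ have absolutely continuous densities $f_j$ with finite Fisher information. Also, $E|e_1|^a<\infty$ for some $a>0$.

**(S)** The score function $\phi$ is infinitely differentiable and square integrable on $(0,1)$, with $\phi(1-u)=-\phi(u)$ and $\phi'>0$ on $(\frac12,1)$.

Put $\phi^+(u)=\phi((1+u)/2)$. With $U_{nk}$ the uniform order statistics, the scores are

$$a_n(k)=\phi^+\big(k/(n+1)\big)\quad\text{or}\quad a_n(k)=E\phi^+(U_{nk}). \tag{2.1}$$

A linear $\phi$ gives the Wilcoxon scores, and $\phi=\Phi^{-1}$ gives the normal scores. Let $R_{ij}(b)$ be the rank of $|X_{ij}-b|$ within the $j$th coordinate, and let

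$$S_j(b)=\sum_{i=1}^n \operatorname{sgn}(X_{ij}-b)\,a_n(R_{ij}(b)).$$

The R-estimator $\hat\theta_n$ has coordinates

$$\hat\theta_{nj}=\tfrac12\big(\sup\{b:S_j(b)>0\}+\inf\{b:S_j(b)<0\}\big).$$

Write $\sigma_{ij}=\operatorname{sgn}X_{ij}$, $R_{ij}=R_{ij}(0)$ and $v_i=(\sigma_{ij}a_n(R_{ij}))_{j\le p}$. Then

$$W=n^{-1/2}\sum_i v_i,\qquad M_n^*=n^{-1}\sum_i v_iv_i',\qquad L_n=W'(M_n^*)^-W. \tag{2.2}$$

Below, $n$ is large, and $C$ and $\kappa$ are positive constants, free of $n$, which may change from line to line. Since $W$ lies in the range of $M_n^*$, every sample satisfies

$$L_n\ge |W|^2/\operatorname{Tr}M_n^*\ge\kappa|W|^2. \tag{2.3}$$

Let $\nu$ be the covariance matrix of $(\phi(F_j(e_{1j})))_{j\le p}$, and set

$$\xi_j=-\int\phi(F_j)f_j'\,dx>0,\qquad \xi=\operatorname{Diag}(\xi_j),\qquad \Gamma=\xi^{-1}\nu\xi^{-1}.$$

We use the classical linearity theorem [Hájek and Šidák (1967), van Eeden (1972)]: for each fixed $t$,

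$$n^{-1/2}S_j(\theta_{nj}+tn^{-1/2})=n^{-1/2}\sum_i\phi(F_j(e_{ij}))-t\xi_j+o_p(1). \tag{2.4}$$

It holds for any nonnegative nondecreasing scores for which $a_n(1+[nu])\to\phi^+(u)$ in $L^2$, as is the case in (2.1). Consequently

$$Y_n:=n^{1/2}\hat\theta_n=\xi^{-1}W+o_p(1)\ \Rightarrow\ Y\sim N_p(\lambda,\Gamma).$$

As in SS, let $M_n$ be formed like $M_n^*$ from the ordinary ranks and the scores generated by $\phi$. For a fixed $t_0>0$, put

$$\hat\xi_{nj}=\frac{S_j(\hat\theta_{nj}-t_0n^{-1/2})-S_j(\hat\theta_{nj}+t_0n^{-1/2})}{2t_0n^{1/2}},\qquad \hat\Gamma_n=\hat\xi_n^{-1}M_n\hat\xi_n^{-1}.$$

For a sequence $\varepsilon_n\ge0$ tending to zero, we study

$$\tilde\theta_n=(I-L_n^{-1}A_n)\hat\theta_n\ \text{ if }L_n>\varepsilon_n,\qquad \tilde\theta_n=0\ \text{ otherwise}. \tag{2.5}$$

Here $c>0$, and either

$$A_n=cI\qquad\text{or}\qquad A_n=c\,\mathrm{ch}_p(Q\hat\Gamma_n)\,Q^{-1}\hat\Gamma_n^{-1},$$

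where $\mathrm{ch}_p$ is the smallest characteristic root. These are the two rules (2.16) and (2.20) of SS. We put $A_n=0$ if the formula is undefined. The case $\varepsilon_n=0$ is called *untruncated*.

The matrices $A_n$ are bounded, since $Q^{1/2}A_nQ^{-1/2}$ has norm at most $c$. They converge in probability to the nonsingular matrix $A$ obtained by putting $\Gamma$ for $\hat\Gamma_n$. The normal theory risk is

$$\rho=E\,G'QG<\infty,\qquad G=\{I-(Y'\Gamma^{-1}Y)^{-1}A\}Y-\lambda. \tag{2.6}$$

## 3. Preliminaries on small values of $L_n$.

Call an event *overwhelming* if its complement has probability $O(n^{-m})$ for every $m$.

The function $S_j$ is a nonincreasing step function [Bauer (1972)]. It drops by $2a_n(1)$ at each $X_{ij}$. It drops by $2\{a_n(k+1)-a_n(k)\}$ at each Walsh average $(X_{ij}+X_{i'j})/2$, $i<i'$, where $k$ and $k+1$ are the ranks which the two observations exchange there.

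Write $D_ha(k)=a(k+h)-a(k)$. For each $d\geq 0$,

$$n^dD_1^da_n(k)-(\phi^+)^{(d)}(k/n)\to0 \tag{3.1}$$

uniformly for $k/n$ in compact subsets of $(0,1)$. For the first choice in (2.1) this is immediate. For the second, iterate the identity

$$Eg(U_{n,k+1})-Eg(U_{nk})=(n+1)^{-1}Eg'(U_{n+1,k+1}),$$

taking for $g$ a smooth compactly supported function equal to $\phi^+$ near the compact set. The remainder $\phi^+-g$ contributes an exponentially small amount. In particular, jumps at ranks with $k/n$ bounded away from $0$ and $1$ are at least $\kappa/n$.

**Lemma 3.1.**

(i) *The matrix $\nu$ is positive definite. For each $\eta>0$, the event $\|M_n^*-\nu\|+\|M_n-\nu\|\le\eta$ is overwhelming.*

(ii) *$E|\hat\theta_n|^4\le n^C$.*

(iii) *There is a variable $\Lambda\in[1,n^{1/2}+1]$, determined by the increments $S_j(b)-S_j(0)$ for $|b|\le n^{-3/2}$, such that $P(\Lambda>u)\le Ce^{-\kappa u}$ and, on an overwhelming event,*

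$$|Y_n|\le C\big(|W|+n^{-3/2}\Lambda\big). \tag{3.2}$$

*Proof.* (i) Since $f>0$, no linear relation holds among the $\phi(F_j(e_{1j}))$, so $\nu$ is positive definite.

Approximate $\phi^+$ in $L^2$ by a Lipschitz function $g$ with $g(0)=0$. The ranks form a permutation. By the Cauchy–Schwarz inequality, replacing $a_n(k)$ by $g(k/n)$ therefore changes $M_n^*$ only slightly, whatever the sample. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may then replace $R_{ij}/n$ by $2F_j(|X_{ij}|)-1$, with small error on an overwhelming event. What remains is an average of bounded independent terms with mean close to $\nu$, and Hoeffding's inequality applies. The matrix $M_n$ is treated in the same way.

(ii) Fix an integer $m>4/a$. Since $a_n(n)=o(n)$ and $\sum_k a_n(k)\asymp n$, the error $|\hat\theta_{nj}-\theta_{nj}|$ is at most the $m$th largest of the $|e_{ij}|$. The latter exceeds $x$ with probability at most $(Cnx^{-a})^m$.

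(iii) We first show that, for $0<b\le\frac14$ and either sign,

$$P\{|S_j(\pm b)-S_j(0)|\le\kappa nb\}\le C\exp\{-\kappa\min(n^2b,n)\}. \tag{3.3}$$

Divide $[1,2]$ into $n$ equal cells. Outside an event of probability $Ce^{-\kappa n}$, the following hold in coordinate $j$:

- the first half of the sample occupies at least $\kappa n$ cells;
- at least $\kappa n$ absolute values are below $\frac14$, and at least $\kappa n$ are above $3$.

Choose one observation from each occupied cell. Given the first half of the sample, consider for each $i'$ in the second half the number of chosen observations whose average with $X_{i'j}$ lies in $(0,b)$. These numbers are independent, are at most $2nb+2$, and have means at least $\kappa nb$. By Chernoff's bound their sum is at least $\kappa n^2b$, except with probability $\exp\{-\kappa n^2b/(nb+1)\}$. Each such Walsh average gives a jump of at least $\kappa/n$. The interval $(-b,0)$ is treated alike, and (3.3) follows.

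Fix the constant $\kappa$ on the left of (3.3). Call a positive integer $v$ *bad* if that event occurs at $b=vn^{-2}$ for some $j$ and some sign. Let $\Lambda-1$ be the largest bad $v\le n^{1/2}$, or zero if there is none. Then $\Lambda$ has the stated tail, and on an overwhelming event no $v$ in $(n^{1/2},n^2/4]$ is bad.

Take $v=\max(\Lambda,\lceil n|S_j(0)|/\kappa\rceil)$. If $v\le n^2/4$, then $S_j(vn^{-2})<0<S_j(-vn^{-2})$, so that $|\hat\theta_{nj}|\le vn^{-2}$. This gives (3.2).

For larger $v$ it suffices to know that $|\hat\theta_{nj}|\le\frac14$ is overwhelming. When $\lambda=0$, $S_j(0)$ is a Rademacher sum, so $|S_j(0)|\le n^{3/4}$ is overwhelming. The case just treated then gives $|\hat\theta_{nj}|\le Cn^{-1/4}$. Translation equivariance extends this to every $\lambda$. ∎

Next we separate the signs which govern $S_j$ near zero from those which govern $S_j(0)$. Let $\gamma>0$ be small and $x_0$ large. Let $\mathcal I_0$ be the set of indices $i$ such that, for some $j$,

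$$|X_{ij}|>x_0,\quad\text{or}\quad |X_{ij}|\le n^{-3/2},\quad\text{or}\quad \big||X_{ij}|-|X_{i'j}|\big|\le2n^{-3/2}\ \text{ for some } i'\ne i .$$

For fixed $j$, the number of indices that are this close to an *earlier* index is stochastically at most binomial $(n,Cn^{-1/2})$. The number that are close to some other index is at most three times as large. We may therefore choose $x_0$ so that $|\mathcal I_0|\le\gamma n/2$ is overwhelming.

A *frozen set* is a set $\mathcal I\supset\mathcal I_0$, determined by the absolute values $|X_{ij}|$, for which $\mathcal E=\{|\mathcal I|\le\gamma n\}$ is overwhelming. Let $\mathcal G$ be generated by all the absolute values and by the signs $\sigma_{ij}$ with $i\in\mathcal I$. Unless another set is named, $\mathcal I=\mathcal I_0$.

An observation outside $\mathcal I_0$ keeps its signs and ranks for $|b|\le n^{-3/2}$. Hence the increments of $S_j$ on that interval, and $\Lambda$, are $\mathcal G$-measurable.

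Given $\mathcal G$, the sign vectors with $i\notin\mathcal I$ are independent. By (F), each takes each of its $2^p$ values with probability at least $\kappa$. Let $\mathcal J_j=\{R_{ij}:i\notin\mathcal I\}$. Pairing two sign vectors which differ only in place $j$, we get, for any real numbers $q_\ell(k)$ and each $j$,

$$\Big|E\Big\{\exp\Big(\mathrm i\sum_{i,\ell}\sigma_{i\ell}\,q_\ell(R_{i\ell})\Big)\Big|\mathcal G\Big\}\Big|\le\exp\Big\{-\kappa\sum_{k\in\mathcal J_j}\sin^2q_j(k)\Big\}. \tag{3.4}$$

**Lemma 3.2.** *Suppose $\phi^{(d)}\not\equiv0$, where $d\ge1$, and let $\gamma$ be small enough. For every frozen set, on $\mathcal E$,*

$$|E(e^{\mathrm it'W}|\mathcal G)|\le e^{-\kappa\min(|t|^2,n)}\quad\text{for }|t|\le\kappa n^{d+1/2}, \tag{3.5}$$

$$P(|W|\le r\,|\,\mathcal G)\le Cr^p\quad\text{for }r\ge n^{-d-1/2}. \tag{3.6}$$

*Proof.* By (3.4), inequality (3.5) follows if

$$\sum_{k\in\mathcal J}\sin^2(ta_n(k))\ge\kappa n\min(t^2,1)\quad\text{for }|t|\le\kappa n^d,\ \ |\mathcal J|\ge(1-\gamma)n.$$

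Choose $[u_0,u_0+2\delta]\subset(0,1)$ on which $(\phi^+)^{(d)}$ has no zero, and consider the $k$ with $u_0\le k/n\le u_0+\delta$. For $|t|$ below a small constant $t_1$, each such $k$ in $\mathcal J$ contributes at least $\kappa t^2$.

For $|t|\ge t_1$, take $h=[\eta n|t|^{-1/d}]$ with $\eta$ small. Then $1\le h\le\delta n/d$, provided $|t|\le\eta^dn^d$. The difference $D_h^da_n(k)$ is a sum of $h^d$ differences $D_1^da_n$, so (3.1) gives

$$\kappa\le|tD_h^da_n(k)|\le1.$$

Since $|\sin(x+y)|\le|\sin x|+|\sin y|$, one of the numbers $|\sin(ta_n(k+mh))|$, $0\le m\le d$, is at least $\kappa$. If $(d+1)\gamma<\delta/2$, then for at least $\delta n/3$ values of $k$ all these $d+1$ indices lie in $\mathcal J$. Each index is used at most $d+1$ times. This proves (3.5).

Esseen's inequality bounds $P(|W|\le r\,|\,\mathcal G)$ by $Cr^p\int_{|t|\le1/r}|E(e^{\mathrm it'W}|\mathcal G)|\,dt$. This gives (3.6) for $r\ge Cn^{-d-1/2}$. By monotonicity in $r$, it extends down to any fixed multiple of $n^{-d-1/2}$. ∎

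The choice $d=1$ is always allowed by (S).

Let $n^{-2}V_j^+$ and $n^{-2}V_j^-$ be the distances from zero to the nearest Walsh average of coordinate $j$ on the right and on the left, with $V_j^\pm$ capped at $n^{1/2}$. The vector $V$ of these $2p$ variables is $\mathcal G$-measurable. Put

$$\beta_j=\int f_j^2\,dx,\qquad \Delta=\lambda'\Gamma^{-1}\lambda,\qquad g_0=(2\pi)^{-p/2}|\nu|^{-1/2}e^{-\Delta/2}.$$

Let $V^\infty$ have independent exponential components, the two with index $j$ having rate $\beta_j$.

**Lemma 3.3.** *We have $V\Rightarrow V^\infty$. Suppose further that $\phi^{(d)}\not\equiv0$, $r_n\to0$ and $n^{d+1/2}r_n\to\infty$. Then, for bounded continuous $u\ge0$ and any bounded Borel set $D$ with null boundary,*

$$r_n^{-p}E\{u(V);\,W\in r_nD\}\to g_0\operatorname{vol}(D)\,Eu(V^\infty). \tag{3.7}$$

*Proof.* Let $\Pi$ count the pairs $i<i'$ whose Walsh average lies in $(-s_jn^{-2},t_jn^{-2})$ for some coordinate $j$. A given pair has probability asymptotic to $2\mu n^{-2}$, where $\mu=\sum_j\beta_j(s_j+t_j)$. Here we use $f_j*f_j(0)=\beta_j$, and the fact that two coordinates qualify together with probability $O(n^{-4})$.

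Let $\Xi_n=n^{-1/2}\sum_i g(e_i)$, with $g$ bounded, vector valued and centred, and let $\Xi$ be its normal limit. For bounded Lipschitz $w\ge0$, we claim that

$$E\Big\{\binom{\Pi}{k}w(\Xi_n)\Big\}\to\frac{\mu^k}{k!}\,Ew(\Xi).$$

Sets of $k$ disjoint pairs give the stated limit, because deleting their $2k$ terms changes $\Xi_n$ by $O(n^{-1/2})$. Any other set of $k$ pairs forms a graph with $v$ vertices and $m<v/2$ components. By following a spanning forest, we see that such graphs contribute $O(n^vn^{-2(v-m)})=o(1)$. This proves the claim.

Bonferroni's inequalities now give $E\{w(\Xi_n);\Pi=0\}\to e^{-\mu}Ew(\Xi)$. By (2.4) and $L^2$ approximation, $(W,V)$ converges in law to an $N_p(\xi\lambda,\nu)$ vector and an independent $V^\infty$. This normal law has density $g_0$ at zero.

Let $h$ be continuous and integrable, with compactly supported Fourier transform $\hat h$. Then

$$r_n^{-p}E\{u(V)h(W/r_n);\mathcal E\}=(2\pi)^{-p}\int\hat h(r_nt)\,E\{u(V)e^{\mathrm it'W};\mathcal E\}\,dt .$$

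By (3.5) and dominated convergence, this tends to $g_0Eu(V^\infty)\int h$. The indicator of a box lies between two such functions $h$ whose integrals differ arbitrarily little. Since $P(\mathcal E^c)=o(r_n^p)$, (3.7) follows. ∎

Call a sequence of events $\mathcal C_n$ *regular* if $P(\mathcal C_n)\ge n^{-C}$ and, for every frozen set, $P(\mathcal C_n|\mathcal G)\le CP(\mathcal C_n)$ on $\mathcal E$. Overwhelming events remain overwhelming given $\mathcal C_n$. Moreover,

$$E(H|\mathcal C_n)\le C\,EH+o(1)\quad\text{for }\mathcal G\text{-measurable }H\text{ with }0\le H\le n^C. \tag{3.8}$$

By (3.6) and (3.7), the events $\{|W|\le r_n\}$ in Lemma 3.3 are regular.

**Lemma 3.4.** *Let $\mathcal C_n$ be regular, with $|W|\le r_n=o(n^{-3/2})$ on $\mathcal C_n$. Conditionally on $\mathcal C_n$:*

(a) *$|n^2\hat\theta_n|^2$ is uniformly integrable;*

(b) *with probability tending to one, $n^2\hat\theta_{nj}=V_j^+$ if $W_j>0$, and $n^2\hat\theta_{nj}=-V_j^-$ if $W_j<0$;*

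(c) *$M_n^*\to\nu$ and $A_n\to A$ in probability.*

*Proof.* (a) By (3.2), $|n^2\hat\theta_n|\le C\Lambda$ on an overwhelming event. Apply (3.8) to $\Lambda^4$, and use Lemma 3.1(ii) on the complement.

(b) Consider the event that, for all $j$:

- $V_j^\pm<n^{1/2}$;
- no $|X_{ij}|$ is at most $n^{-3/2}$;
- the jumps of $S_j$ at $\pm n^{-2}V_j^\pm$ exceed $n^{1/2}r_n$.

It is $\mathcal G$-measurable. Together with $\mathcal C_n$ it implies the assertion, because the first jump then carries $S_j$ across zero. By (3.8), it suffices that its unconditional probability tend to one.

The first two requirements are clear. For the third, the expected number of pairs with Walsh average within $tn^{-2}$ of zero and with $|X_{ij}|\notin[1/x,x]$ is at most $Ct\,P(|X_{1j}|\notin[1/x,x])$. This is small for large $x$. With probability tending to one, the other pairs with averages in that interval give jumps of at least $\kappa_x/n$. Finally, $n^{1/2}r_n=o(1/n)$.

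(c) By Lemma 3.1(i), only $\hat\xi_{nj}$ needs attention. By (a) and monotonicity, it suffices to show that, for each fixed $t>0$, conditionally,

$$n^{-1/2}\{S_j(-tn^{-1/2})-S_j(tn^{-1/2})\}\to2t\xi_j .$$

Divide $[0,1]$ into finitely many intervals of length at most $\gamma/8$. Put $a_n(0)=0$ and write $a_n=\sum_m a_n^{(m)}$, where $a_n^{(m)}$ has the increments of $a_n$ for $k/n$ in the $m$th interval, and no others. The left side splits accordingly. By (2.4), each piece converges unconditionally to a constant, and these constants add up to $2t\xi_j$.

For the $m$th piece, freeze $\mathcal I_0$ together with the indices $i$ for which $R_{ij}/n$ is within $\gamma/8$ of the $m$th interval. On an overwhelming event, every interval of length $4tn^{-1/2}$ contains fewer than $\gamma n/20$ of the $|X_{ij}|$. On that event, the piece is determined by the absolute values and the frozen signs. Thus (3.8) transfers its convergence to the conditional law. ∎

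## 4. Asymptotic risk results.

We first isolate the part of the risk which normal theory misses. Put

$$Z_n=L_n^{-1}A_nY_n\,I(\varepsilon_n<L_n\le n^{-3}),\qquad B_n(\varepsilon_n)=EZ_n'QZ_n,$$

and write $n^{1/2}(\tilde\theta_n-\theta_n)=G_n-Z_n$. The function $B_n(\varepsilon)$ is nonincreasing. It is finite, since $L_n$ takes finitely many values. Also $G_n\Rightarrow G$, and

$$|G_n|\le C\{1+|Y_n|+|Y_n|L_n^{-1}I(L_n>n^{-3})\}.$$

The variables $|G_n|^2$ are uniformly integrable. To see this, note first that $E|Y_n|^{5/2}$ is bounded. For $\lambda=0$ this follows from Lemma 3.1, because each $W_j$ is a normalized Rademacher sum, and equivariance gives the general case.

Next, on an overwhelming event, $L_n>n^{-3}$ implies $|W|\ge\kappa n^{-3/2}$, and hence $|Y_n|/L_n\le C\Lambda/|W|$. Condition on $\mathcal G$ and apply (3.6) with $d=1$ on dyadic shells. Since $p>5/2$, the moment of order $5/2$ is bounded. Lemma 3.1(ii) and Hölder's inequality dispose of the exceptional event.

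It follows that $EG_n'QG_n\to\rho$. As $P(L_n\le n^{-3})\to0$, the Cauchy–Schwarz inequality also gives $EG_n'QZ_n=o(B_n^{1/2})$. Therefore, for any $\varepsilon_n\to0$,

$$\rho_n=\rho+o(1)+\{1+o(1)\}B_n(\varepsilon_n). \tag{4.1}$$

By (2.3), $Z_n=0$ unless $|W|\le Cn^{-3/2}$. So (3.2) gives $|Z_n|\le C\Lambda n^{-3/2}|W|^{-2}$ on an overwhelming event. Suppose $P(|W|\le r\,|\,\mathcal G)\le\pi_n(r)$ on $\mathcal E$, with $\pi_n$ nonrandom. Then, for $r\ge n^{-C}$ and every $m$,

$$E\{Z_n'QZ_n;\ r\le|W|<2r\}\le Cn^{-3}r^{-4}\pi_n(2r)+O(n^{-m}). \tag{4.2}$$

If $\phi^{(d)}\not\equiv0$ and $s\ge\kappa n^{-d-1/2}$, summing over shells with (3.6) gives

$$E\{Z_n'QZ_n;\ |W|\ge s\}\le\begin{cases}Cn^{-3}s^{-1},&p=3,\\ Cn^{-3}\log n,&p\ge4.\end{cases} \tag{4.3}$$

For $p=3$, define

$$\Omega_{j\ell}=\frac{1+\delta_{j\ell}}{\beta_j\beta_\ell}\cdot\frac2\pi\arcsin\frac{\nu_{j\ell}}{(\nu_{jj}\nu_{\ell\ell})^{1/2}},\qquad K=\Big(\frac2\pi\Big)^{1/2}e^{-\Delta/2}\operatorname{Tr}(A'QA\,\Omega), \tag{4.4}$$

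where $\delta_{j\ell}$ is the Kronecker symbol. The matrix $\Omega$ is a second moment matrix plus $\operatorname{Diag}(\beta_j^{-2})$, so $K>0$.

**Theorem 4.1.** *Assume (F) and (S). Suppose that $\phi^{(d)}\not\equiv0$ for some $d\geq1$, that $\varepsilon_n\to0$, and that $n^{2d+1}\varepsilon_n\to\infty$. If $p\ge4$, then $\rho_n\to\rho$. If $p=3$, then*

$$\rho_n=\rho+o(1)+\frac{K+o(1)}{n^3\varepsilon_n^{1/2}}. \tag{4.5}$$

*Proof.* On an overwhelming event, $L_n>\varepsilon_n$ implies $|W|\ge\kappa\varepsilon_n^{1/2}$. The complement contributes a negligible amount to $B_n$, since $\varepsilon_n\ge n^{-C}$. Thus (4.1) and (4.3) settle the case $p\ge4$, and also the case $p=3$ with $n^6\varepsilon_n\to\infty$. Passing to subsequences, we may assume that $p=3$ and that $n^6\varepsilon_n$ is bounded.

Fix a large $T$, and let $\mathcal C_n=\{|W|\le T\varepsilon_n^{1/2}\}$. By (4.3), the complement of $\mathcal C_n$ contributes at most $C/T$ to $n^3\varepsilon_n^{1/2}B_n$.

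By Lemma 3.3, $P(\mathcal C_n)\sim g_0\frac43\pi T^3\varepsilon_n^{3/2}$. Given $\mathcal C_n$, the pair $(\varepsilon_n^{-1/2}W,V)$ converges to $(w,V^\infty)$, with $w$ uniform on the ball of radius $T$ and independent of $V^\infty$.

By Lemma 3.4, jointly, $L_n/\varepsilon_n$ converges to $w'\nu^{-1}w$, and $n^2\hat\theta_n$ converges to the vector $(\operatorname{sgn}(w_j)E_j/\beta_j)_j$. Here the $E_j$ are standard exponential variables, independent of one another and of $w$. Given $w$, this vector has the second moment matrix

$$\Omega(w)=\big((1+\delta_{j\ell})\operatorname{sgn}(w_jw_\ell)/(\beta_j\beta_\ell)\big)_{j,\ell}.$$

Also $n^3\varepsilon_n^2Z_n'QZ_n\le C|n^2\hat\theta_n|^2$, which is conditionally uniformly integrable. Hence

$$n^3\varepsilon_n^{1/2}E\{Z_n'QZ_n;\mathcal C_n\}\to g_0\int_{|w|\le T,\ w'\nu^{-1}w>1}\frac{\operatorname{Tr}\{A'QA\,\Omega(w)\}}{(w'\nu^{-1}w)^2}\,dw .$$

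Let $T\to\infty$ and substitute $w=\nu^{1/2}z$. The radial integral is $\int_{|z|>1}|z|^{-4}dz=4\pi$. The average of $\Omega(w)$ over the direction of $z$ equals its mean under $N_3(0,\nu)$, which is $\Omega$ by Sheppard's arcsine formula. The limit is therefore $K$, and (4.1) gives (4.5). ∎

**Theorem 4.2.** *Assume (F) and (S), and let $\varepsilon_n\ge0$ tend to zero.*

(i) *Let $\phi$ be a multiple of a polynomial of degree $d$ with rational coefficients. If $d=1$ or $p\ge4$, then $\rho_n\to\rho$, even without truncation. If $d\ge3$, $p=3$ and $\varepsilon_n=0$, then $\rho_n\asymp n^{d-5/2}$.*

(ii) *Let $p=3$, and let $\phi$ be nonlinear. If $n^6\varepsilon_n\to\tau\in[0,\infty]$, then*

$$\rho_n\to\rho+K\tau^{-1/2}.$$

*If $\phi$ is not a polynomial and $\varepsilon_n=0$, then $\rho_n$ grows faster than every power of $n$.*

*In particular, for $p=3$ the untruncated risk stays bounded if and only if the scores are the Wilcoxon scores.*

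*Proof.* (i) Up to a fixed factor, the scores (2.1) are integers divided by $(n+1)^d$ or by $(n+1)\cdots(n+d)$. Thus $W\ne0$ implies $|W|\ge\kappa n^{-d-1/2}$. Now (4.1) and (4.3) give the convergence statements and the upper bound.

For the lower bound, let $\omega_n\to\infty$ with $\omega_n\le\log n$. Theorem 4.1 gives

$$B_n(0)\ge B_n(\omega_n^2n^{-2d-1})\sim Kn^{d-5/2}/\omega_n.$$

As $\omega_n$ may diverge arbitrarily slowly, $\liminf n^{5/2-d}B_n(0)>0$.

(ii) A skew symmetric polynomial of degree at most two is linear, so $\phi'''\not\equiv0$. For $\tau>0$, apply Theorem 4.1 with $d=3$. For $\tau=0$, use $B_n(\varepsilon_n)\ge B_n(\eta n^{-6})\to K\eta^{-1/2}$ for every $\eta>0$. If $\phi$ is not a polynomial, every $d$ is available, and $B_n(0)\ge B_n(n^{-2d})\sim Kn^{d-3}$ for $d\geq 3$. ∎

For $p\ge4$, Theorem 4.1 shows that no singularity is felt at the scales it covers. The untruncated risk is decided by the individual atoms of $W$ nearest to zero. We work this out for a one-parameter perturbation of the Wilcoxon scores.

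**Theorem 4.3.** *Assume (F). Let $\varepsilon_n=0$, $N=n+1$ and*

$$a_n(k)=k/N+\alpha(k/N)^3,\qquad\alpha>0.$$

(i) *For all $\alpha$ outside a fixed Lebesgue null set, $\rho_n\to\rho$ if $p\ge5$, whereas $\limsup\rho_n=\infty$ if $p=4$.*

(ii) *If $\alpha$ is a Liouville number, then $\limsup\rho_n=\infty$ for every $p\geq 3$.*

*Proof.* Put

$$x_j=\sum_i\sigma_{ij}R_{ij},\qquad y_j=\sum_i\sigma_{ij}R_{ij}^3,\qquad z_j=\frac{y_j-x_j}{6}=\sum_i\sigma_{ij}\binom{R_{ij}+1}{3}.$$

Then

$$n^{1/2}N^3W_j=N^2x_j+\alpha y_j. \tag{4.6}$$

*Step 1: the size of the atoms.* Let $q(k)=sk+t\binom{k+1}3$ with $|s|,|t|\le\pi/2$, and let $|\mathcal J|\ge(1-\gamma)n$ with $\gamma<1/40$. We claim that

$$\Sigma:=\sum_{k\in\mathcal J}\sin^2q(k)\ge\kappa\min(n^3s^2+n^7t^2,\ n). \tag{4.7}$$

Write $\|\cdot\|$ for the distance to $\pi\mathbb Z$. By Markov's inequality, all but $2\gamma n$ of the $k\le n$ satisfy $\|q(k)\|\le\eta:=C(\Sigma/n)^{1/2}$. Call these $k$ *good*. We may assume that $\eta$ is small, since otherwise $\Sigma\geq\kappa n$.

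Let $H=[n/6]$. For any $h_1,h_2,h_3\le H$, there is a $k\le n/2$ for which the eight arguments of $q$ in $D_{h_1}D_{h_2}D_{h_3}q(k)$ are good. This difference equals $th_1h_2h_3$, so $\|th_1h_2h_3\|\le8\eta$.

If $\|hx\|\le\eta'\le\pi/4$ for all $1\le h\le H$, induction on $h$ shows that $\|x\|\le\eta'/H$. Three applications give $|t|\le8\eta/H^3$. Consequently $\|sk\|\le C\eta$ for good $k$. Every $h\le H$ is a difference of two good integers, so $|s|\le C\eta/H$. This proves (4.7).

Each $(x_j,z_j)$ lies in $\big(\binom N2,\binom{N+1}4\big)+2\mathbb Z^2$. Apply Fourier inversion on this lattice, with (3.4) and (4.7). For every frozen set, on $\mathcal E$,

$$P\{(x_j,y_j)\text{ take given values for }p'\text{ given indices }j\mid\mathcal G\}\le Cn^{-5p'}. \tag{4.8}$$

By (2.4), the vector $(n^{-3/2}x,n^{-7/2}z)$ is asymptotically normal. Its limiting covariance is nonsingular, because $f>0$ and the functions $u$ and $u^3$ are linearly independent. Dominated convergence in the inversion integral, again by (3.4) and (4.7), gives the uniform lattice local limit theorem. When $8$ divides $N$, the two binomial coefficients above are even. For such $N$ we obtain

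$$P(x=x^0,\ y=y^0)\ge\kappa n^{-5p} \tag{4.9}$$

for all $x^0,y^0\in12\mathbb Z^p$ with $|x^0|\le Cn^{3/2}$ and $|y^0|\le Cn^{7/2}$.

*Step 2: divergence.* Suppose that, for some $w>0$ and infinitely many multiples $N$ of $8$, there are integers $m,l$ with

$$1\le m\le N^{3/2},\qquad 0<|N^2m-\alpha l|\le CN^{-w}. \tag{4.10}$$

Along this sequence, let $\mathcal C_n=\{x_j=12m,\ y_j=-12l\text{ for all }j\}$. These events are regular, by (4.8) and (4.9). On them, $0<|W_j|\le Cn^{-7/2-w}$ for all $j$.

By Lemma 3.3 and (3.8), the variables $1/V_j^\pm$ are conditionally tight. Lemma 3.4 then shows that, with conditional probability at least $\frac12$,

$$|A_nY_n|\ge\kappa n^{-3/2}\quad\text{and}\quad 0<L_n\le Cn^{-7-2w}.$$

Hence

$$B_n(0)\ge\kappa n^{11+4w-5p}. \tag{4.11}$$

If $\alpha$ is Liouville, then for every $w$ there are infinitely many positive integers $k,l'$ with $0<|k-\alpha l'|\le k^{-w-1}$. Taking $N=8k$, $m=1$ and $l=64kl'$ gives (4.10). With (4.1) and (4.11), this proves (ii).

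For $p=4$ we use the theorem of Duffin and Schaeffer (1941), in the following form. Let $\psi\ge0$ satisfy $\sum_k\psi(k)=\infty$, and suppose that Euler's function of $k$ is at least $\kappa k$ whenever $\psi(k)>0$. Then, for almost every real $\zeta$, the inequality $|k\zeta-l|<\psi(k)$ has integer solutions for infinitely many $k$.

Put $\psi(k)=k_1^{-7/3}$ if $k=64k_1^2k_2$ with odd primes $k_1<k_2\le k_1^{3/2}$, and $\psi(k)=0$ otherwise. The condition on Euler's function holds. By Chebyshev's estimates, $\sum_k\psi(k)$ diverges with $\sum_{k_1}k_1^{-5/6}/\log k_1$, the sum being over primes.

Take $\zeta=1/\alpha$, $N=8k_1$ and $m=k_2$. Then (4.10) holds with $w=7/3$ for almost every irrational $\alpha$. By (4.11), $B_n(0)\ge\kappa n^{1/3}$ infinitely often.

*Step 3: convergence for $p\ge5$.* Apply the Borel–Cantelli lemma to $1/\alpha$, noting that $\sum_n n^2n^{-3.05}<\infty$. For almost every $\alpha$ and all large $n$,

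$$|N^2x+\alpha y|\ge n^{-3.05}\quad\text{for all integer pairs }(x,y)\ne(0,0)\text{ with }|x|\le2n^2 .$$

Since $|x_j|\le n^2$, (4.6) shows that $W\ne0$ implies $|W|\ge\kappa n^{-6.55}$. It also shows that distinct pairs $(x_j,y_j)$ give values of $W_j$ at least $\kappa n^{-6.55}$ apart.

For $r\ge\kappa n^{-6.55}$, at most $Cn^{6.55}r$ pairs therefore give $|W_j|\le r$. Using (4.8) for five coordinates, we may take $\pi_n(r)=Cn^{7.75}r^5$ in (4.2). The dyadic shells now contribute to $B_n(0)$ as follows.

- Those with $r\le n^{-5}$ contribute $O(n^{4.75}n^{-5})=O(n^{-1/4})$.
- For $n^{-5}\le r\le n^{-7/2}$, (3.6) with $d=3$ allows $\pi_n(2r)=Cn^{-35/2}$. These shells contribute $O(n^{-3+20-35/2})=O(n^{-1/2})$.
- The remaining shells contribute $O(n^{-3}\log n)$, by (4.3).

Thus $B_n(0)\to0$, and (4.1) completes the proof. ∎

## 5. Some general comments.

As an example, take $f$ standard normal in three dimensions, normal scores, $Q=I$ and $c=1$. Then $\Gamma=A=I$ and $\Omega=8\pi I$. For $\varepsilon_n=\tau n^{-6}$, Theorem 4.2 gives

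$$\rho_n\to3-E(1/\chi^2_{3,\Delta})+24\,(2\pi/\tau)^{1/2}e^{-\Delta/2}.$$

The Poisson mixture representation shows that $E(1/\chi^2_{3,\Delta})\ge e^{-\Delta/2}$, with equality at $\Delta=0$. The limiting risk is therefore at most that of the R-estimator, for every $\lambda$, exactly when $\tau\ge1152\pi$. Without truncation, the risk grows faster than every power of $n$. Yet all these estimators have the same limit distribution, and so the same asymptotic distributional risk.

For applications, very little truncation is needed. By Theorem 4.1 with $d=1$, the choice $\varepsilon_n=1/n$ gives $\rho_n\to\rho$ for all scores satisfying (S) and all $p\ge3$. The two limits in SS may thus be taken together. With the Wilcoxon scores it is enough to define the estimator on the event $L_n=0$.

The results are for fixed $\lambda$, and no uniformity in $\lambda$ is claimed. The sign scores are not covered by (S). For the normal scores with $p\ge4$, we have shown that every level $\varepsilon_n=n^{-m}$, $m>0$, gives convergence, but we have not decided the untruncated case. Theorem 4.3 suggests that it depends on lower bounds for nonzero signed sums of the normal scores.
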